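\documentclass[aps,11pt]{revtex4-1}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\bR{\mathbb{R}}
\newcommand\mF{\mathcal{F}}
\newcommand\bC{\mathbf{C}}
\def\o{\omega}
\newcommand\qed{$\square$}

\begin{document}

\title{Question difficulty under locality and divisibility: a short derivation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Perevalov and Grace proposed six postulates for the difficulty of a question and concluded that it is an entropy weighted by a nonnegative function, the pseudotemperature. Their proof tacitly uses two further conditions: the difficulty of a single outcome depends only on that outcome and its probability (locality), and every outcome lies in a homogeneous set of at least three points (divisibility). In this article, a shorter proof is given under these conditions. It applies one mean value identity twice, obtains the logarithm from a maximum principle, and does not use the sequentiality postulate. With continuity understood as setwise continuity in the measure, it also covers parameter spaces that are not finite unions of homogeneous sets. Examples show that neither condition can be omitted, so the six postulates alone do not imply the formula.
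\end{abstract}

\keywords{information theory; question difficulty; weighted entropy; maximum principle}

\maketitle

\section{\label{s:intro}Introduction}
Two questions can request the same number of bits and still not be equally hard for the person who has to answer them. Shannon entropy cannot register the difference, since it depends on the probabilities of the possible answers and not on their content. A theory of information acquisition therefore needs a quantity that also reflects what the information source knows well and what it knows poorly.

Perevalov and Grace \cite{PG1} introduced such a quantity, the {\it question difficulty functional}. Their main theorem states that a functional obeying six postulates, Q1 through Q6, is an entropy in which each answer is weighted by the average of a nonnegative function $u$ over that answer. The proof has three stages. First, the sequentiality postulate Q5 is applied to nested subsets of a homogeneous set, and the solution of the resulting Cauchy equation is quoted from \cite{renyi}. Second, the solution is carried over to the whole parameter space, and an additive constant is removed. Third, the difficulty of a general set is found by computing two weighted entropies and subtracting them.

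The purpose of this article is to show that the relation behind the third stage is enough. Postulates Q3 and Q4 express the difficulty of a set as a mean value over its pieces. For a set of two points, this identity forces the logarithm, as one sees by looking at the minimum and the maximum of the error. For any other set, the same identity gives the weighted formula. Postulate Q5, Cauchy's equation and the two entropy computations are not needed.

The statement itself requires some care. Read literally, with the six postulates as its only hypotheses, the theorem of \cite{PG1} is false, as we show in Section~\ref{s:examples}. We prove it with two conditions that the original proof uses without listing them. One is {\it locality}: the difficulty of a single outcome depends only on the outcome and its probability. This is what the second stage takes for granted. The other is {\it divisibility}: every outcome lies in a homogeneous set of at least three points. This is what the first stage takes for granted. The original proof also supposes that finitely many homogeneous sets cover the parameter space. We remove that restriction by reading Postulate Q2 as setwise continuity in the measure.

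\subsection{Related work}
The closest earlier work is \cite{PG1}, which contains the only proof of the theorem known to us. The result is quoted in \cite{PG2,PG3,PG4}, and the method is reused in \cite{PG2} for answer depth. Our Lemma~\ref{l:mean} isolates the combination of postulates that underlies Eqs.~(13)--(15) of \cite{PG1}. What we change is the way it is used.

Weighted entropy is due to Belis and Guia\c{s}u \cite{belis,guiasu}, for whom the weights are given in advance. Incomplete distributions and the mean value postulate come from R\'enyi \cite{renyi}. That a grouping rule and mild regularity can force a logarithm is familiar from the work of Faddeev \cite{faddeev} and Tverberg \cite{tverberg}. Written for the function $xf(x)$, equation (\ref{eq:two}) below is a known entropy equation; see Gselmann \cite{gselmann} for its general and regular solutions. We solve it directly by a maximum principle, which is a standard device for mean value equations. Our first counterexample is modeled on the event-dependent terms that Acz\'el and Dar\'oczy \cite{aczel} found in their mixed theory of information. No result from these papers is assumed in the proofs.

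\subsection{Outline}
Section~\ref{s:prelim} fixes the notation. Section~\ref{s:difficulty} states the postulates and the two conditions and proves the theorem. Section~\ref{s:examples} shows that neither condition can be omitted, and Section~\ref{s:conclusion} concludes.

\section{\label{s:prelim}Preliminaries}
The {\it parameter space} $\Omega$ carries a sigma-algebra $\mF$ that contains all single points. Finite sets and closed subsets of $\bR^s$ with their Borel sets are the main examples. All subsets below are measurable, logarithms are binary, and integrals are taken with respect to the completed measure.

Any nonempty $B\subseteq\Omega$ can serve as a {\it base space}. A {\it measure on $B$} is a probability measure $P$ with $P(B)=1$. If $P(C)>0$, we write $P_C(\cdot)=P(\cdot\cap C)/P(C)$.

{\bf Definition:} A {\it question} on $B$ is a collection $\bC=\{C_1,\dotsc,C_r\}$ of disjoint nonempty subsets of $B$. Its union is denoted by $\hat C$. The question is {\it complete} if $\hat C=B$ and {\it incomplete} otherwise. An {\it ideal} question consists of one set and is identified with that set.

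A difficulty functional assigns a real number $G(B,\bC,P)$ to each base space $B$, question $\bC$ on $B$, and measure $P$ on $B$ with $P(\hat C)>0$. As in \cite{PG1}, terms of weight zero are omitted from all averages.

{\bf Definition:} A nonempty set $D$ is {\it homogeneous} if $G(D,\bC,P)$ depends on the question $\bC$ and the measure $P$ on $D$ only through $(P(C_1),\dotsc,P(C_r))$. For ideal questions we then write $G(D,C,P)=f_D(P(C))$.

\section{\label{s:difficulty}Question difficulty}
We first recall the postulates of \cite{PG1}. As in that paper, they apply to every base space.

{\bf Postulate Q1} ({\it Certainty}). $G(B,\bC,P)=0$ if a member of $\bC$ has probability one.

{\bf Postulate Q2} ({\it Continuity}). $G(B,\bC,P)$ is continuous in $P$.

In \cite{PG1}, continuity is required in all arguments, and no topology is named. We need it only in $P$, and we take it in the setwise sense: $G(B,\bC,P')$ is within a prescribed $\varepsilon$ of $G(B,\bC,P)$ whenever $P'$ is close enough to $P$ on a suitable finite collection of sets. For finite $\Omega$, this is ordinary continuity.

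{\bf Postulate Q3} ({\it Incomplete question decomposition}). For incomplete $\bC$,
$$G(B,\bC,P)=G(B,\hat C,P)+G(\hat C,\bC,P_{\hat C}).$$

{\bf Postulate Q4} ({\it Mean value}). If $\hat C$ and $\hat C'$ are disjoint, then
$$G(B,\bC\cup\bC',P)=\frac{P(\hat C)G(B,\bC,P)+P(\hat C')G(B,\bC',P)}{P(\hat C\cup\hat C')}.$$

{\bf Postulate Q5} ({\it Homogeneous incomplete sequentiality}). If $\hat C\subseteq D\subseteq B$ and $D$ is homogeneous, then $G(B,\bC,P)=G(B,D,P)+G(D,\bC,P_D)$.

{\bf Postulate Q6} ({\it Homogeneous incomplete monotonicity}). The function $f_D$ is decreasing for every homogeneous $D$.

Next come the two tacit conditions.

{\bf Condition A} ({\it Locality}). For each $\o\in\Omega$ there is a function $f_\o$ such that $G(B,\{\o\},P)=f_\o(P(\{\o\}))$ whenever the left-hand side is defined.

Equation (10) of \cite{PG1} reads $G(\Omega,C,P)=-u(D)\log P(C)+v(D)$ for subsets $C$ of a homogeneous set $D$. The numbers $u(D)$ and $v(D)$ are then kept fixed while the measure and the base space are changed. Thus the original proof takes the difficulty of every subset of $D$ to be determined by its probability. Condition A asks this only of single points and prescribes no form for $f_\o$. Any functional given on all base spaces by formula (\ref{eq:G}) below satisfies it.

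{\bf Condition B} ({\it Divisibility}). Every point of $\Omega$ lies in a homogeneous set that has at least three points.

The original proof partitions $\Omega$ into finitely many homogeneous sets. In each such set $D$ it uses chains $C'\subset C\subset D$ with arbitrary ratios of probabilities, which requires three points. Condition B keeps this requirement and drops finiteness.

By induction on $r$, Postulate Q4 reduces every question to ideal ones:
\begin{equation}
G(B,\bC,P)=\sum_{j=1}^r P_{\hat C}(C_j)\,G(B,C_j,P).
\label{eq:ideal}
\end{equation}
The following identity says that the difficulty of a set is the average amount by which its pieces become easier once the set is known to have occurred.

\begin{lemma}
\label{l:mean}
Assume Postulates Q3 and Q4. If $C\subsetneq B$ has positive probability and is partitioned into $C_1,\dotsc,C_m$, then
\begin{equation}
G(B,C,P)=\sum_{i=1}^m P_C(C_i)\bigl[G(B,C_i,P)-G(C,C_i,P_C)\bigr].
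\label{eq:mean}
\end{equation}
\end{lemma}

{\bf Proof:} For $\bC=\{C_1,\dotsc,C_m\}$, Postulate Q3 gives $G(B,C,P)=G(B,\bC,P)-G(C,\bC,P_C)$. Expand both terms by (\ref{eq:ideal}). \qed

\begin{theorem}
\label{th:G}
Let $G$ satisfy Postulates Q1--Q4 and Q6 together with Conditions A and B. Then there is a nonnegative function $u$ on $\Omega$, integrable with respect to every probability measure $P$, such that
\begin{equation}
G(\Omega,\bC,P)=\frac{\sum_{j=1}^r u(C_j)P(C_j)\log\frac{1}{P(C_j)}}{\sum_{j=1}^r P(C_j)},
\qquad u(C)=\frac{1}{P(C)}\int_C u(\o)\,dP(\o).
\label{eq:G}
\end{equation}
\end{theorem}

{\bf Proof:} Define $u(\o)=f_\o(\frac12)$.

{\it Single points.} Let $D$ be a homogeneous set containing $\o$ and two other points $\o'$, $\o''$, and put $f=f_D$. Condition A with base space $D$ gives $f_\o=f_{\o'}=f$, and $f$ is continuous on $(0,1]$ by Postulate Q2. For $0<x\le1$, $0<p<1$ and $q=1-p$, give the three points probabilities $px$, $qx$ and $1-x$. Lemma~\ref{l:mean} with $B=D$ and $C=\{\o,\o'\}$ becomes
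\begin{equation}
pf(px)+qf(qx)-f(x)=pf(p)+qf(q).
\label{eq:two}
\end{equation}
This equation is linear and $\log\frac1x$ solves it, so $h(x)=f(x)-u(\o)\log\frac1x$ solves it too. Since $h(\frac12)=0$, the choice $p=\frac12$ gives $h(x/2)=h(x)$. Hence $h$ takes all its values on $[\frac12,1]$ and attains a minimum and a maximum.

Now read (\ref{eq:two}) for $h$. The left-hand side is nonnegative when $x$ is a minimum point and nonpositive when $x$ is a maximum point. The right-hand side does not depend on $x$, so both sides vanish. At a maximum point $x_0$ this forces $h(px_0)=h(x_0)$ for every $p$. Thus $h$ is constant on $(0,x_0]$, and $h(x/2)=h(x)$ gives $h\equiv h(\frac12)=0$. We obtain $f_\o(x)=u(\o)\log\frac1x$, with $u(\o)\ge0$ by Postulate Q6.

{\it Finitely supported measures.} Let $0<P(C)<1$, with $P$ concentrated on finitely many points. Partition $C$ into its points of positive probability and, if necessary, a null remainder. In (\ref{eq:mean}), the bracket belonging to $\o$ equals $u(\o)\log\frac{P_C(\{\o\})}{P(\{\o\})}=u(\o)\log\frac1{P(C)}$. Therefore
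\begin{equation}
G(\Omega,C,P)=u(C)\log\frac1{P(C)}.
\label{eq:set}
\end{equation}

{\it General measures.} Let $P$ be arbitrary, $0<P(C)<1$ and $\varepsilon>0$. By Postulate Q2, there is a finite partition $\{A_i\}$ of $\Omega$, refining $\{C,\Omega\setminus C\}$, such that moving the mass of each $A_i$ to any point $\o_i\in A_i$ changes $G(\Omega,C,P)$ by less than $\varepsilon$. By (\ref{eq:set}) for the new measure,
$$\Bigl|\,G(\Omega,C,P)-\log\frac1{P(C)}\sum_i P_C(A_i)\,u(\o_i)\Bigr|<\varepsilon .$$
Taking the infimum and the supremum over the points $\o_i$ encloses $u$, almost everywhere on $C$, between two simple functions. Their $P_C$-integrals both tend to $G(\Omega,C,P)/\log\frac1{P(C)}$ as $\varepsilon\to0$. So $u$ is integrable on $C$, and (\ref{eq:set}) holds for $P$. The same applies to $\Omega\setminus C$, so $u$ is integrable on $\Omega$. (If $P$ takes only the values 0 and 1, integrability follows from that for the average of $P$ and a uniform measure on two points.)

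Finally, (\ref{eq:set}) holds for $P(C)=1$ by Postulate Q1. Substituting it into (\ref{eq:ideal}) gives (\ref{eq:G}). \qed

The passage to general measures is not needed in the setting of the original proof. There, $\Omega$ is partitioned into homogeneous sets $D_1,\dotsc,D_N$, and the difficulty of a subset of $D_i$ is determined by $i$ and its probability. The sets $C\cap D_i$ can then take the place of single points in (\ref{eq:mean}), which gives (\ref{eq:set}) for all $P$ at once. In that setting $u$ is a step function, and all that is used of Postulate Q2 is the continuity of the functions $f_{D_i}$, as in \cite{PG1}.

\section{\label{s:examples}Examples}
Each of the two functionals below satisfies all six postulates and one of Conditions A and B. Neither has the form (\ref{eq:G}), even if $u$ is allowed to depend on $P$. We define them on ideal questions and extend them by (\ref{eq:ideal}), so Postulate Q4 holds automatically.

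The first example concerns locality. Let $\Omega=[0,1]$, $E=[0,\frac12]$ and
$$G(B,C,P)=\log\frac1{P(C)}+P_C(E)^2-P(E)^2 .$$
Postulate Q1 is clear. Postulate Q2 holds because $G(B,\bC,P)$ is a continuous function of the finitely many numbers $P(C_j)$, $P(C_j\cap E)$ and $P(E)$. For any $C\subseteq D\subseteq B$, the terms telescope to give $G(B,C,P)=G(B,D,P)+G(D,C,P_D)$. Averaging over the members of a question yields Postulates Q3 and Q5.

Two sets of equal positive probability, one inside $E$ and one outside it, differ in difficulty by 1. The homogeneous sets are therefore exactly the nonempty subsets of $E$ and of $\Omega\setminus E$, and on them $f_D(x)=\log\frac1x$. This gives Postulate Q6 and Condition B.

Now let $P$ be uniform and $F=[\frac14,\frac34]$. Then
$$G(\Omega,\{E,\Omega\setminus E\},P)=\frac12\cdot\frac74+\frac12\cdot\frac34=\frac54,
\qquad G(\Omega,\{F,\Omega\setminus F\},P)=1 .$$
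Formula (\ref{eq:G}) would assign the same value $\int_\Omega u\,dP$ to both questions. In the notation of \cite{PG1}, this functional has $v(E)=1-P(E)^2$. That number vanishes when $P(E)=1$, as Postulate Q1 demands, but not for other measures.

The second example concerns divisibility. Let $\Omega=\{1,2,3,4\}$ and
$$G(B,C,P)=(1-P(C))\,K(P_C),\qquad K(P)=\sum_{\o\in\Omega}\o\,P(\{\o\})^2 .$$
Postulates Q1 and Q2 are clear. Given (\ref{eq:ideal}), Postulate Q3 is equivalent to (\ref{eq:mean}). The latter holds because its $i$th bracket equals $(1-P(C))P_C(C_i)K(P_{C_i})$ and $\sum_i P_C(C_i)^2K(P_{C_i})=K(P_C)$. Condition A holds with $f_\o(x)=\o(1-x)$. Since the values $f_\o(\frac12)$ are distinct, only single points are homogeneous, and Postulates Q5 and Q6 hold trivially.

For uniform $P$ we have $G(\Omega,\{\o\},P)=\frac34\o$, so (\ref{eq:G}) would require $u(\o)=\frac38\o$. It would then give the ideal question $C=\{1,2\}$ the difficulty $\frac9{16}$, whereas $G(\Omega,C,P)=\frac38$.

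\section{\label{s:conclusion}Conclusion}
Under locality, divisibility and continuity, the form of the question difficulty functional follows from one mean value identity. Applied to two points, the identity determines the logarithm. Applied to a general set, it averages the pseudotemperature. Certainty serves only for sets of probability one, monotonicity only for the sign of $u$, and sequentiality is not used. The examples show that locality and divisibility, both already at work in the proof of Perevalov and Grace, cannot simply be left out of the statement.

\end{document}
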